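# How Long Must Cognitive Radios Imitate? Convergence Times of Imitation-based Spectrum Access in Large Finite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iellamo, Chen and Coupechoux proposed two policies, PISAP and DISAP, in which $N$ secondary users share channels of availabilities $\mu_i$ by copying one another. They stated a bound of $O(N^2/(\mu_{\min}\sigma\epsilon_U))$ on the expected convergence time, where $\sigma$ is the imitation factor and $\epsilon_U$ the imitation threshold. We determine this time, including its leading constant. Let $M=\sum_i\mu_i$ and $\sigma\le1$. Suppose that $N$ is large, and that $\epsilon_U$ is small compared with $M/N$ but exceeds $M^2/(N^2\mu_{\min})$ by a fixed factor greater than one. For fixed availabilities that are not all equal and a uniformly random start, the expected time is $\frac{N}{\gamma\sigma M}\big(\ln\frac{M}{N\epsilon_U}+O(1)\big)$, with $\gamma=1$ for PISAP and $\gamma=2$ for DISAP. At the finest thresholds this replaces $N^4$ by $N\ln N$. The lower limit on $\epsilon_U$ is sharp in the worst case. We also treat users who can imitate only on their own channel, without the infinite population or the approximation used previously. In the same regime, both policies converge with high probability, and the constraint asymptotically doubles the time.

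## I. Introduction

In a cognitive radio network, Secondary Users (SUs) transmit on licensed channels while the Primary Users are silent. The SUs do not know how often each channel is free, and no controller assigns channels to them. Iellamo, Chen and Coupechoux [1] proposed that they solve this problem by imitation. Their policies PISAP and DISAP implement the proportional and double imitation rules of Schlag [3], [4].

Theorems 3 and 5 of [1] state that both policies reach an imitation-stable equilibrium in expected $O(N^2/(\mu_{\min}\sigma\epsilon_U))$ iterations. There are three reasons to revisit this result.

- Equilibrium payoffs are of order $1/N$, so useful thresholds are smaller than that. The bound is then at least cubic in $N$, and it does not distinguish the two policies.
- Channel loads are integers, so payoffs cannot always be equalized to within $\epsilon_U$. Some lower limit on $\epsilon_U$ is needed.
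- When SUs can imitate only on their own channel (the *channel constraint*), convergence is proved in [1] only for an approximation of the infinite-population dynamic.

We address these points without modifying the policies. For large networks and small thresholds above an explicit limit, Theorem 1 gives matching upper and lower bounds on the expected convergence time from every start with no empty channel. Theorem 2 shows that neither this limit nor the error term can be improved in general. Theorem 3 proves convergence of the finite population under the channel constraint, provided that every ordered pair of channels is used by a fixed fraction of the SUs in the first two iterations. For such starts and large $N$, Theorem 4 proves convergence of the exact deterministic dynamic, which [1] observed numerically.

Section II gives the model. Section III treats unconstrained imitation and Section IV the channel constraint. Section V evaluates the formulas on an example, Section VI reviews related work, and Section VII concludes. The longer proofs are in the Appendix.

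## II. System Model and Spectrum Access Game Formulation

### A. System Model

We use the model of [1]. There are $N$ SUs and $C\ge2$ channels. Channel $i$ is free with probability $\mu_i\in(0,1]$. If $n_i=Nx_i$ SUs choose it, each receives the payoff $\pi_i=\mu_i/n_i$, observed without error.

Put $M=\sum_i\mu_i$, $q_i=\mu_i/M$ and $q=\min_iq_i$, so that $C\le1/q$. The policies have an imitation factor $\sigma\in(0,1]$ and a threshold $\epsilon_U$. We use the normalized parameters
$$h=\frac{\sigma M}{N},\qquad \delta=\frac{N\epsilon_U}{M},\qquad g=\frac1{Nq}.$$
Note that $h\le M/N\le g$.

### B. Spectrum Access Game Formulation

Each SU chooses a channel to maximize its payoff. For an infinite population the Nash Equilibrium (NE) is $x^*=(q_i)_i$ [1, Theorem 1]. Define the relative load $z_i=x_i/q_i$ and the normalized payoff $u_i=N\pi_i/M=1/z_i$. With $\|v\|^2=\sum_iv_i^2/q_i$, let
$$S=\|x-x^*\|,\qquad V=S^2=\sum_iq_i(z_i-1)^2=\tfrac12\sum_{i,k}q_iq_k(z_i-z_k)^2\le 1/q .$$

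**Definition 1.** A profile is *imitation-stable* if the payoffs of its occupied channels differ by at most $\epsilon_U$. It is *balanced* if, in addition, no channel is empty.

A balanced profile attains the maximal total payoff $M$. It is an $\epsilon_U$-NE, since a move from $i$ to $k$ yields less than $\pi_k\le\pi_i+\epsilon_U$. Also, $\sum_ix_iu_i=1$ gives $|x_i-q_i|\le\delta x_i$, hence $S\le\delta(1+S)$. So a balanced profile has $S\le2\delta$ when $\delta\le1/2$.

We fix $\theta\in(0,1]$. Our condition on the threshold is
$$\epsilon_U\ge(1+\theta)\frac{M^2}{N^2\mu_{\min}},\qquad\text{that is,}\qquad\delta\ge(1+\theta)g.\tag{1}$$
The letters $K$ and $c$ denote large and small positive constants that depend only on $\theta$ and may change from line to line.

## III. Imitation-based Spectrum Access Policies

### A. Proportional and Double Imitation

All SUs act simultaneously and independently. Samples are uniform, with replacement, and may include the sampler, as in the proof of [1, Theorem 6]. Consider an SU with payoff $U$.

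- **PISAP.** It samples one SU, with payoff $U_1$, and copies its channel with probability $\sigma(U_1-U)^+$.
- **DISAP.** It samples two SUs, with payoffs $U_1\le U_2$. With $Q(v)=2-v$, it copies them with respective probabilities
$$p_1=\tfrac\sigma2\big[Q(U)(U_1-U_2)+Q(U_2)(U_1-U)\big]^+,$$
$$p_2=\tfrac\sigma2\big[Q(U_1)(U_2-U)+Q(U_2)(U_1-U)\big]^+-p_1 .$$

In both policies the move is cancelled unless the copied payoff exceeds $U+\epsilon_U$. These are Algorithms 1 and 2 of [1] with payoff range $[0,1]$. The special cases listed in Algorithm 2 agree with the formulas above. We set $\gamma=1$ for PISAP and $\gamma=2$ for DISAP.

### B. Convergence to an Imitation-stable Equilibrium

Let $T$ be the number of iterations until the profile is imitation-stable, and let $S_0$ be the initial value of $S$.

**Theorem 1.** *Assume (1). The following hold for both policies.*

*(a) If $Nq\ge K$, then from every initial profile*
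$$\mathbb E T\le\frac{K}{hq^3}\ln\frac{2}{q\min\{\delta,1\}}.$$

*(b) If $N\ge Kq^{-7}$ and $\delta\le c\sqrt q$, then from every initial profile with no empty channel*
$$-\frac{KN}{\sigma M}\ \le\ \mathbb ET-\frac{N}{\gamma\sigma M}\ln^+\frac{S_0}{\delta}\ \le\ \frac{KN}{\sigma\mu_{\min}},$$
*and the final profile is balanced with probability at least $1-K/(Nq^2)$.*

*Proof.* The full proof is in Appendices A–C. We show that $S$ follows $S_0e^{-\gamma ht}$ until it is of order $\delta$. We then eliminate the remaining unstable pairs of channels, using the fact that they form a staircase when the channels are sorted by payoff. ∎

### C. Discussion

Fix $\mu$ and let $N$ be large. Part (a) gives $\mathbb ET=O\big(\frac N\sigma(1+\ln^+\frac1{N\epsilon_U})\big)$ for every start and every threshold satisfying (1).

Suppose also that the $\mu_i$ are not all equal and that the SUs choose their first channels independently and uniformly. By Chebyshev's inequality, with probability $1-O(1/N)$ no channel is empty and $S_0$ is bounded away from zero. Using (b) on this event and (a) off it, we get, for $\delta\le c\sqrt q$,
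$$\mathbb ET=\frac{N}{\gamma\sigma M}\Big(\ln\frac{M}{N\epsilon_U}+O(1)\Big).\tag{2}$$

The next theorem shows that $\theta=0$ is not allowed in (1), and that the upper error term in (b) has the right order.

**Theorem 2.** *The following hold for both policies.*

*(a) Let $\mu=(1,1)$, let $N\ge9$ be odd, and let $\epsilon_U\le M^2/(N^2\mu_{\min})$. If both channels are initially occupied, then $\mathbb ET\ge(N/8)^{N/2}$.*

*(b) Let $x^*=(q,q,1-2q)$ with $q\le1/3$, let $Nq\ge2$ be an integer, and let $\delta=2g$. There is a start with no empty channel, $S_0<\delta$ and $\mathbb ET\ge N/(8\sigma\mu_{\min})$.*

*Proof.* By (5) in the Appendix, the expected number of moves from $i$ to $k$ in one iteration is at most $4Nhq_iq_k(z_i-z_k)^+$.

(a) While both channels are occupied, $|\pi_1-\pi_2|\ge4/(N^2-1)>\epsilon_U$. So stability requires an empty channel. Only SUs on the more crowded channel can move, and each does so with probability at most $4h\le8/N$. All of them must move at once, which has probability at most $(8/N)^{N/2}$ in each iteration.

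(b) Start from the loads $(Nq+1,\,Nq-1,\,N-2Nq)$, so that $S_0=g\sqrt{2q}$. The profile is unstable, and only moves from channel 1 to channel 2 are possible. The probability of a move is at most $8Nhq^2g=8hq$ per iteration. ∎

In particular, Theorems 3 and 5 of [1] do not hold without a lower limit on $\epsilon_U$.

## IV. Imitation on the Same Channel

Let $s_j(t)$ be the channel of SU $j$ at iteration $t$. Under the channel constraint, $j$ samples only among the SUs on $s_j(t)$ and compares payoffs of iteration $t-1$. If it copies $j'$, then $s_j(t+1)=s_{j'}(t-1)$. Otherwise $s_j(t+1)=s_j(t-1)$. This is the process whose mean dynamic is derived in [1, Theorems 7 and 9].

For $t\ge1$, let $X_{ik}(t)$ be the fraction of SUs that used channel $i$ at the latest even iteration and channel $k$ at the latest odd iteration. The two marginals of $X$ are the *even profile* and the *odd profile*.

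### A. Convergence of the Finite Population

In this section $T$ is the first $t\ge1$ at which both profiles are balanced. After that, no SU imitates and every iteration is an $\epsilon_U$-NE with maximal total payoff.

**Theorem 3.** *Fix $\mu$, $\theta$ and $\kappa>0$. There are $A,\delta_0>0$ such that the following hold for both policies under the channel constraint, whenever (1) holds and $\delta\le\delta_0$.*

*(a) If $X_{ik}(1)\ge\kappa$ for all $i,k$, then with probability at least $1-AN^{-1/2}$,*
$$T\le \frac{AN}{\sigma M}\ln\frac1\delta .$$

*(b) If the $\mu_i$ are not all equal and all choices at iterations 0 and 1 are independent and uniform, then for every $s>0$,*
$$\mathbb P\Big(\Big|T-\frac{2N}{\gamma\sigma M}\ln\frac1\delta\Big|>\frac{sN}{\sigma M}\Big)\le A\big(e^{-s/A}+\delta^{1/6}\big).$$

*Proof.* The full proof is in Appendix D. The danger is that the SUs split into classes that never meet. We exclude this by showing that the logarithmic cross-ratios
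$$R=\ln\frac{X_{ik}X_{i'k'}}{X_{ik'}X_{i'k}}\tag{3}$$
are almost conserved until convergence. ∎

Part (a) allows correlated initial choices, for which the approximation of [1] need not hold. Some assumption on the start is necessary: if $X(1)$ is diagonal, no SU ever imitates.

### B. The Exact Imitation Dynamic

Setting $\epsilon_U=0$ and replacing each update by its mean gives the exact dynamic of [1]. An update of the even profile is
$$X_{ik}\leftarrow X_{ik}\big[1+\sigma\Gamma(\hat\pi_k)(\pi_i-\hat\pi_k)\big].\tag{4}$$
Here $\pi_i=\mu_i/(N\sum_lX_{il})$, and $\hat\pi_k=\sum_iX_{ik}\pi_i/\sum_iX_{ik}$. We put $\Gamma\equiv1$ for PISAP and $\Gamma=Q$ for DISAP. Updates of the odd profile exchange the roles of rows and columns.

**Theorem 4.** *(a) For every $\mu$ and $\kappa>0$ there is $A$ such that, if $N\ge A$ and all $X_{ik}(1)\ge\kappa$, both profiles of (4) satisfy $S\le Ae^{-ht/A}$ at every time $t$. This holds for both policies.*

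*(b) For PISAP on two equal channels and every $N\ge5$, there are strictly positive initial matrices from which (4) converges to a profile other than $x^*$.*

*Proof.* See Appendix E. ∎

## V. Performance Evaluation

Our evaluation is analytical. Take the channels $\mu=(0.3,0.5,0.8)$ simulated in [1], with $\sigma=1$ and $\epsilon_U=9/N^2$. Then (1) holds with $\theta=0.05$, and the bound of [1] is $O(N^4)$. For a uniformly random start, (2) and Theorem 3(b) give the following leading terms as $N\to\infty$.

| | No constraint (in expectation) | Channel constraint (in probability) |
|---|---|---|
| PISAP | $0.625\,N\ln N$ | $1.25\,N\ln N$ |
| DISAP | $0.3125\,N\ln N$ | $0.625\,N\ln N$ |

In the simulations of [1], DISAP reaches a given fairness level after 100 iterations and PISAP after 200. This agrees with the factor of two above, although those simulations use $N=50$, which is too small for our theorems.

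## VI. Related Work

The closest work is [1], together with its journal version [2], which concentrates on the channel constraint. Chen and Huang [6] study imitative spectrum access with noisy payoff estimates on a fixed information-sharing graph, and establish convergence in a time-average sense. Como, Fagnani and Zino [7] prove convergence of deterministic continuous-time imitation in potential games on fixed, connected, undirected community networks. Under the channel constraint, the communities are instead rebuilt by the imitation process at every iteration. We know of no earlier proof of a convergence-time bound for this finite process.

Ackermann, Berenbrink, Fischer and Hoefer [5] analyze a different concurrent imitation protocol in general symmetric congestion games. They prove a pseudopolynomial bound for reaching imitation-stable states, and a bound logarithmic in the number of players for reaching states where most players are nearly satisfied. They also bound the probability that a strategy dies out in singleton games. Our game is more special, but we obtain the asymptotic time for all players to become stable.

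Several of our tools are known. The quadratic potential, and the division into a contraction phase and a final phase, come from selfish load balancing [8], [9]. The mean dynamics in Lemma 1(c) are due to Schlag [3], [4]. Lemma 2 is a form of the variable drift theorem [10]. The invariance of cross-ratios under row and column scaling is classical [11], as is its analogue for additive selection in population genetics [12].

## VII. Conclusion and Further Work

For large networks and small thresholds satisfying (1), we have determined the leading term of the convergence time of PISAP and DISAP. From a uniformly random start on unequal channels, double imitation halves this term and the channel constraint doubles it.

We have not optimized the exponent 7 in Theorem 1. Under the channel constraint our bounds hold in probability, with constants that depend on $\mu$. Making that dependence explicit, and allowing noisy payoffs, are natural next steps.

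## Appendix

### A. One Revision

Both scenarios consist of *revisions*. In a revision, each SU carries a channel as its *label*. The labels form a profile $x$, which determines their payoffs. The SUs are partitioned into groups, and each SU applies the policy to its label, sampling within its group.

Without the channel constraint there is one group. With it, the label of $j$ is $s_j(t-1)$ and its group is determined by $s_j(t)$.

We regard PISAP as drawing two samples and discarding one by a fair coin. Expectations of one-step increments $\Delta$ are conditional on the past. Unless stated otherwise, no channel is empty.

**Lemma 1.** *Let $p$ be the probability that an SU of normalized payoff $s$, having sampled normalized payoffs $s'$ and $s''$, copies the first of these samples.*

*(a) $p\le2h(s'-s)\mathbf 1\{s'-s>\delta\}$.*

*(b) If $s'-s>\delta$ and $s-\delta/4\le s''\le s'+\delta/4$, then $p\ge h(s'-s)/4$.*

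*(c) In a group of mean payoff $\hat\pi$, the number $n$ of members with label $i$ satisfies $|\mathbb E\Delta n-\sigma\Gamma(\hat\pi)(\pi_i-\hat\pi)n|\le4h\delta n$.*

*Proof.* For PISAP, $p=\frac h2(s'-s)\mathbf 1\{s'-s>\delta\}$, which gives (a) and (b).

For DISAP we use $1\le Q\le2$. We have $p_1\le\sigma(U_1-U)^+$ and $p_2\le2\sigma(U_2-U)^+$, which gives (a). If $U\le U_1$, then
$$p_2\ge\tfrac\sigma2(U_2-U),\qquad p_1\ge\tfrac\sigma2\big[(U_1-U)-2(U_2-U_1)\big].$$
If $U_1<U<U_2$, then $p_1=0$ and $p_2\ge\frac\sigma2[(U_2-U)-2(U-U_1)]$. These bounds give (b).

For (c), first let $\delta=0$. Take three SUs with payoffs $v,v',v''$, each sampling the other two. The expected number of times the first is copied, minus the probability that it copies, is
$$\tfrac\sigma2\big[\Gamma(v')(v-v'')+\Gamma(v'')(v-v')\big].$$
For PISAP this is immediate. For DISAP it follows from the definition for the worst member, and from $y^+-(-y)^+=y$ for the middle one. It then holds for the best member because both sides sum to zero over the triple.

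A random member of the group and its two samples are independent and identically distributed. Averaging therefore gives $\mathbb E\Delta n=\sigma\Gamma(\hat\pi)(\pi_i-\hat\pi)n$, because $\Gamma$ is affine.

A positive threshold cancels only moves of normalized gain at most $\delta$. By (a) with threshold zero, the expected number of such moves into or out of label $i$ is at most $4h\delta n$. ∎

Let $I_1,I_2,I_3$ be the labels of a uniformly random SU and of its two samples. A revision has *distortion at most* $B\ge1$ if, for all $i,k,l$,
$$B^{-1}x_ix_kx_l\le\mathbb P(I_1=i,I_2=k,I_3=l)\le Bx_ix_kx_l .$$
With one group, $B=1$. Let $f_{ik}$ be the expected fraction of SUs that change label from $i$ to $k$, and let $f^0_{ik}$ be its value with one group. Then $f^0_{ik}/B\le f_{ik}\le Bf^0_{ik}$.

Call $(i,k)$ *active* if $u_k-u_i>\delta$. For an active pair put
$$a_{ik}=x_ix_k(u_k-u_i)=q_iq_k(z_i-z_k),$$
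and put $a_{ik}=0$ otherwise. Define
$$F_i=\sum_k(f_{ik}+f_{ki}),\qquad D_i=\frac1{q_i}\sum_k(a_{ik}+a_{ki}),\qquad\mathcal E=\sum_{i,k}a_{ik}(z_i-z_k)\le V.$$
Lemma 1(a) and Jensen's inequality give
$$f_{ik}\le4Bha_{ik},\qquad\sum_iq_iD_i^2\le2\mathcal E,\qquad\|\mathbb E\Delta x\|^2\le\|F\|^2\le32B^2h^2\mathcal E.\tag{5}$$
The SUs act independently, so $\operatorname{Var}\Delta x_i\le F_i/N$ and
$$\mathbb E\|\Delta x-\mathbb E\Delta x\|^2\le g\sum_iF_i=2g\sum_{i,k}f_{ik}.\tag{6}$$

Finally, suppose there is one group and $(I_1,I_2)$ is active. By Lemma 1(b), the worst member of the triple would copy the best with probability at least $h(u_{I_2}-u_{I_1})/4$. Their relative loads differ by at least $z_{I_1}-z_{I_2}$. Averaging over which member is the sampler, and then using $f\ge f^0/B$, we get for every revision
$$\sum_{i,k}f_{ik}(z_i-z_k)\ge\frac{h\mathcal E}{12B}.\tag{7}$$

### B. Sequences of Revisions

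In this subsection time counts the revisions of one profile.

**Lemma 2.** *Let $Y_t\ge0$ be adapted. Suppose that before a stopping time $\tau$ we have $Y_t\ge y_0>0$ and $\mathbb E\Delta Y\le-\lambda Y_t^p$. Then $\lambda\mathbb E\tau\le1+\ln^+(Y_0/y_0)$ if $p=1$, and $\lambda\mathbb E\tau\le3y_0^{-1/2}$ if $p=3/2$.*

*Proof.* The function $G(y)=\int_0^y\max\{s,y_0\}^{-p}ds$ is concave. Before $\tau$, therefore, $\mathbb E\Delta G(Y)\le G'(Y_t)\mathbb E\Delta Y\le-\lambda$. Hence $\lambda\mathbb E\tau\le G(Y_0)$. ∎

**Lemma 3.** *Assume (1), distortion at most $B$, and $g\le cB^{-3}$. If the profile is not imitation-stable, then*
$$V\ge q\min\{\delta,1\}^2/16,\qquad\mathbb E\Delta V\le-cq^2hV/B.$$

*Proof.* If all $|z_i-1|\le\min\{\delta,1\}/4$, the profile is stable. This gives the first claim. Expanding the square and using (5) and (6),
$$\mathbb E\Delta V\le-2\sum_{i,k}f_{ik}(z_i-z_k-g)+32B^2h^2\mathcal E.\tag{8}$$

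Call an active pair *short* if $z_i-z_k<(1+\theta/2)g$. Every other active pair satisfies $z_i-z_k-g\ge\frac\theta3(z_i-z_k)$.

For a short pair, $\delta z_iz_k<z_i-z_k$ and (1) give $z_k^2<1-\theta/4$. Taking $g\le\theta/32$, we get $z_i\le1-\theta/16$. The pair $(l,k)$ is active whenever $z_l\ge z_i$, so
$$D_k\ge\sum_lq_l(z_l-z_i)^+\ge1-z_i\ge\theta/16 .$$
A short pair also has $f_{ik}\le8Bhgq_iq_k$. Thus
$$\sum_{\rm short}f_{ik}\le KBhg\sum_kq_kD_k^2\le KBhg\mathcal E .$$
Now (7), (8) and $h\le g$ yield
$$\mathbb E\Delta V\le-h\mathcal E\Big(\frac\theta{18B}-KBg^2-32B^2h\Big)\le-\frac{ch\mathcal E}B .$$
The two extreme channels form an active pair, so $\mathcal E\ge q^2(z_{\max}-z_{\min})^2\ge q^2V$. ∎

In the next two lemmas, $\tau$ is a stopping time before which no channel is empty and the distortion is at most $B$.

**Lemma 4.** *Let $\delta\le1$, $\Lambda\ge4$ and $n^*=Nq/(10B^2\Lambda)\ge4$. If $\mathbb E\tau<\infty$, then*
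$$\mathbb E\Lambda^{-n_i(\tau)}\le\Lambda^{-n_i(0)}+KBh\Lambda^{1-n^*/2}\,\mathbb E\tau .$$

*Proof.* Let $f^{\rm in}=\sum_kf_{ki}$ and $f^{\rm out}=\sum_kf_{ik}$. By (5), $f^{\rm out}\le4Bhx_i$. By independence,
$$\mathbb E\Lambda^{-\Delta n_i}\le\exp\big(N(\Lambda-1)(f^{\rm out}-f^{\rm in}/\Lambda)\big).$$

Suppose $z_i\le1/(10B^2\Lambda)$. With one group, Lemma 1(c) gives a net inflow of at least $h(q_i-x_i)-4hx_i\ge hq_i/2$. Hence $f^{\rm in}\ge hq_i/(2B)\ge\Lambda f^{\rm out}$, and $\Lambda^{-n_i}$ has nonpositive drift.

Otherwise $n_i>n^*$. Put $y=4Bh\Lambda\le4Bg\Lambda\le1/10$. The drift is then at most
$$\Lambda^{-n_i}(e^{yn_i}-1)\le yn_ie^{n_i/10}\Lambda^{-n_i}\le Ky\Lambda^{-n^*/2}.$$
Summing up to $\tau$ proves the lemma. ∎

**Lemma 5.** *Assume (1), $B=1+\eta$ and $\zeta:=\delta+\eta\le c$. Put $\tilde S_t=(1-\gamma h)^{(t-\tau)^+}S_{\min\{t,\tau\}}$ and $\phi_t=S_0e^{-\gamma ht}$. Then*
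$$(\mathbb E\tilde S_t^2)^{1/2}\le e^{K\zeta ht}\phi_t+K\delta,\qquad\mathbb P(\tilde S_t\le2\delta)\le K(\zeta ht+\delta/\phi_t).$$
*There is also an absolute constant $K_1$ such that, before $\tau$, $\mathbb E\Delta S\le-hS/2$ whenever $S\ge K_1\delta$.*

*Proof.* With one group, Lemma 1(c) gives $|\mathbb E\Delta x_i-\Gamma(M/N)h(q_i-x_i)|\le4h\delta x_i$. We have $|\Gamma(M/N)-\gamma|\le\delta$ and $\|x\|\le1+S$. By (5), the distortion changes $\mathbb E\Delta x$ by at most $6\eta hS$ in norm. Hence
$$\|\mathbb E\Delta x+\gamma h(x-x^*)\|\le Kh(\zeta S+\delta).$$
The variance in (6) is at most $g\|F\|\le Kh\delta S$. So, with $\lambda_\pm=h(\gamma\pm K\zeta)$, the next value $S'$ satisfies
$$(1-\lambda_+)S-Kh\delta\le\mathbb ES'\le(\mathbb ES'^2)^{1/2}\le(1-\lambda_-)S+Kh\delta .$$
The first inequality uses convexity of the norm. In the last, the variance is absorbed by the cross term of the square. This proves the final claim of the lemma.

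The same inequalities hold for $\tilde S$ at all times. Iterating them, with Minkowski's inequality and $h\le\delta$, gives
$$e^{-K\zeta ht}\phi_t-K\delta\le\mathbb E\tilde S_t\le(\mathbb E\tilde S_t^2)^{1/2}\le e^{K\zeta ht}\phi_t+K\delta .$$
By Cauchy–Schwarz,
$$\mathbb P(\tilde S_t>2\delta)^{1/2}\ge\frac{\mathbb E\tilde S_t-2\delta}{(\mathbb E\tilde S_t^2)^{1/2}},$$
and the stated probability bound follows. ∎

### C. Proof of Theorem 1

**Part (a).** While the set of occupied channels is unchanged, the process is that of the game restricted to this set. The restricted parameters satisfy $q'\ge q$, $g'\le g$, $\delta'\ge\delta$ and $h'q'^2\ge hq^2$. By Lemmas 2 and 3, the expected time until the profile is stable or another channel empties is at most
$$\frac K{hq^2}\ln\frac2{q\min\{\delta,1\}}.\tag{9}$$
There are at most $C\le1/q$ such periods. ∎

Under the hypotheses of (b), the logarithm in (9) is at most $\ln(2N)$. We first treat the final phase.

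**Lemma 6.** *Under the hypotheses of Theorem 1(b), if $S_0\le K_1\delta$, then $\mathbb ET\le K/(hq)$.*

*Proof.* Initially $|z_i-1|\le\rho:=K_1\delta/\sqrt q$. The choice of $c$ makes $\rho$ and $\delta$ as small as we wish in terms of $\theta$. Put $w=\theta\delta/4$.

*Calm iterations.* Let $\nu_i$ be the number of SUs that enter or leave channel $i$ in an iteration. Let
$$r_i=\max\{1,\lfloor Nq_i\delta/4\rfloor\}\ge Nq_i\delta/8 .$$
Call the iteration *calm* if $\nu_i\le r_i$ for all $i$. In that case $|\Delta z_i|\le r_i/(Nq_i)\le\delta/(1+\theta)$, and so $|\Delta u_i|\le\delta-w$.

Let $u_{\min}$ and $u_{\max}$ be the extreme payoffs before a calm iteration. A channel whose payoff rises has lost an SU. It therefore started below $u_{\max}-\delta$ and ends below $u_{\max}-w$. Likewise, a channel whose payoff falls ends above $u_{\min}+w$. Thus the payoff range does not grow, and $|z_i-1|\le\rho$ persists while iterations are calm.

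By (5), $\mathbb E\nu_i=NF_i\le8Nhq_i\rho$, so $\mathbb E\nu_i/r_i\le Kh/\sqrt q\le1/2$. Since $\nu_i$ is a sum of independent indicators, $\mathbb E[\nu_i(\nu_i-1)]\le(\mathbb E\nu_i)^2$. Also $(\nu_i-r_i)^+\le\nu_i(\nu_i-1)/r_i$. Hence
$$\mathbb P(\nu_i>r_i)\le Kh^2/q,\qquad\mathbb E\min\{\nu_i,r_i\}\ge NF_i/2.\tag{10}$$

*Stages.* We divide the time until stability or the first non-calm iteration into stages. A stage starting with $u_{\max}-u_{\min}=d_0>\delta$ has target $d=\max\{\delta,d_0-w\}$. It ends when $u_{\max}-u_{\min}\le d$ or an iteration is not calm. There are at most $K/\sqrt q$ stages, and at most $K$ of them have $d<2\delta$.

Within a stage, call $(i,k)$ *wide* if $u_k-u_i>d$. A wide pair has
$$u_i<u_{\min}+w,\qquad u_k>u_{\max}-w,\qquad d/2\le z_i-z_k\le2d .$$
Therefore no SU enters $i$ or leaves $k$.

A calm iteration creates no wide pair. Indeed, if $(i,k)$ is wide afterwards, then $u_k$ ends above $u_{\max}-w$ and $u_i$ ends below $u_{\min}+w$. So $u_k$ did not rise and $u_i$ did not fall.

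We claim that every wide pair satisfies
$$F_i\ge hq_iD_i/4,\qquad F_k\ge hq_kD_k/4.\tag{11}$$
Both bounds use Lemma 1(b), which applies because $w\le\delta/4$. If $I_1=i$ and $(i,I_2)$ is active, the first member copies the better sample with probability at least $h(u_{I_2}-u_i)/4$. This gives the first bound. If $I_1=k$ and $(I_2,k)$ is active, the worse of the other two members would copy the first with probability at least $h(u_k-u_{I_2})/4$. By exchangeability, this gives the second.

*Duration of a stage.* Put
$$W=\sum_{\rm wide}q_iq_k,\qquad Y=\frac1d\sum_{\rm wide}q_iq_k(z_i-z_k),$$
and set $Y=0$ when the stage ends. Until then, $q^2/2\le W/2\le Y\le2W\le2$.

In one iteration, each term $z_i-z_k$ either disappears from the sum or falls by $\nu_i/(Nq_i)+\nu_k/(Nq_k)$. Since $r_i/(Nq_i)+r_k/(Nq_k)\le2\delta\le4(z_i-z_k)$, in both cases it falls by at least
$$\frac14\Big(\frac{\min\{\nu_i,r_i\}}{Nq_i}+\frac{\min\{\nu_k,r_k\}}{Nq_k}\Big).$$
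By (10) and (11),
$$\mathbb E\Delta Y\le-\frac h{32d}\sum_{\rm wide}q_iq_k(D_i+D_k).\tag{12}$$

Suppose $d\ge2\delta$. For a wide pair, every channel $l$ has $u_l-u_i>d/2$ or $u_k-u_l>d/2$, so $D_i+D_k\ge d/4$. Then $\mathbb E\Delta Y\le-chY$. By Lemma 2, the stage has expected length at most $K\ln(2/q)/h$.

Suppose $d<2\delta$. Put $P_i^-=\sum_{l:u_l\le u_i}q_l$ and $P_k^+=\sum_{l:u_l\ge u_k}q_l$. A wide pair remains wide if $i$ is replaced by a worse channel or $k$ by a better one. Hence
$$D_i+D_k\ge\tfrac d2(P_i^-+P_k^+).$$
For any $s$, the channels with $P_i^-\le s$ have total weight $\sum q_i\le s$, and the same holds for $P^+$. With $s=\sqrt{W/2}$, the wide pairs with $\max\{P_i^-,P_k^+\}>s$ therefore carry weight at least $W/2$. Now (12) gives $\mathbb E\Delta Y\le-chY^{3/2}$. By Lemma 2, the stage has expected length at most $K/(hq)$.

*Conclusion.* Since $\ln(2/q)/\sqrt q\le K/q$, all stages together have expected length at most $K/(hq)$. By (10), they end in a non-calm iteration with probability at most
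$$C\cdot\frac{Kh^2}q\cdot\frac K{hq}\le\frac K{Nq^4}.$$
In that event we apply part (a). This adds at most $K\ln N/(Nq^7h)\le K/(hq)$ to $\mathbb ET$, because $q^{-6}\le N^{6/7}$. ∎

**Part (b).** Let $\tau$ be the first time the profile is stable or a channel is empty. Apply Lemma 4 with $B=1$, $\Lambda=Nq/60$ and $n^*=6$, and bound $\mathbb E\tau$ by (9). The probability $p_0$ that a channel ever empties satisfies
$$p_0\le C\big(\Lambda^{-1}+K\Lambda^{-2}q^{-2}\ln N\big)\le K/(Nq^2).$$
Let $\ell=\ln^+(S_0/\delta)$ and $t_0=\ell/(\gamma h)$. Since $S_0\le q^{-1/2}\le1/\delta$, we have $\ell\le2\ln(1/\delta)\le2\ln N$.

For the upper bound, Lemma 5 with $\eta=0$ gives $\mathbb E\tilde S_{\lceil t_0\rceil}\le K\delta$. By the last claim of that lemma and Lemma 2, the expected further time until $S\le K_1\delta$ or $\tau$ occurs is at most $K/h$. Lemma 6 then adds at most $K/(hq)$. By part (a), the event that a channel empties adds at most $Kp_0\ln N/(hq^3)\le K/h$. Hence $\mathbb ET\le t_0+K/(hq)$.

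For the lower bound, note that $\tilde S_t\le2\delta$ if $T\le t$ and no channel empties. So for $0\le t<t_0$, Lemma 5 gives
$$\mathbb P(T\le t)\le p_0+K\delta\ell+Ke^{-\gamma h(t_0-t)} .$$
Sum $\mathbb P(T>t)$ over these $t$. Since $\ell p_0$ and $\delta\ell^2$ are bounded, $\mathbb ET\ge t_0-K/h$. ∎

### D. Proof of Theorem 3

Here $A$ and the constants in $O(\cdot)$ depend on $\mu$, $\theta$ and $\kappa$. By (1), $1/N\le g\le\delta$, so a small $\delta_0$ forces $N$ to be large.

Suppose all cross-ratios (3) satisfy $|R|\le r$. Summing $X_{ik'}X_{i'k}$ over $i'$ and $k'$ gives
$$e^{-r}\le\frac{X_{ik}}{(\sum_{k'}X_{ik'})(\sum_{i'}X_{i'k})}\le e^r.\tag{13}$$
Thus the label distribution in every group is within a factor $e^r$ of the overall one. The next revision then has distortion at most $e^{2r}$.

**Part (a).** Put
$$r=1+2\ln(1/\kappa),\qquad B=e^{2r},\qquad\beta=\tfrac14\min\{\kappa,\,q/(40B^2)\},\qquad\beta'=\beta^2e^{-r}.$$
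Let $\tau$ be the first time that a row or column sum of $X$ is below $\beta$, or some $R$ is undefined or differs from its initial value by more than $\delta^{1/5}$. Before $\tau$, (13) shows that the distortion is at most $B$ and all entries are at least $\beta'$.

Let $\lambda=cq^2h/B$ be the rate in Lemma 3. Put $m^*=\lceil6\ln(1/\delta)/\lambda\rceil$ and $t^*=2m^*+3$, so that $ht^*=O(\ln(1/\delta))$.

*Step 1: $\mathbb P(\tau\le t^*)=O(N^{-1/2})$.* Apply Lemma 4 to each profile with $\Lambda=4$, so that $n^*\ge4\beta N$. By Markov's inequality, some row or column sum is below $\beta$ at time $\min\{\tau,t^*\}$ with probability $O(4^{-\beta N}\ln N)$.

Before $\tau$, each SU changes label with probability $O(h)$. Since $h=O(1/N)$,
$$\mathbb E(\Delta X_{ik})^2=O(h^2+h/N)=O(h/N).\tag{14}$$
So the probability that some entry jumps below $\beta'/2$ by time $\min\{\tau,t^*\}$ is $O(\ln N/N)$.

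Let $\psi$ be a $C^2$ function on $[0,1]$ that equals $\ln$ on $[\beta'/2,1]$. Outside the last event, each $R$ agrees up to that time with
$$R^\psi=\psi(X_{ik})+\psi(X_{i'k'})-\psi(X_{ik'})-\psi(X_{i'k}).$$
Consider a revision of the even profile; the odd case is symmetric. Let $\hat u_k$ be the mean normalized payoff in group $k$. All payoffs are $O(1/N)$, so $\Gamma=\gamma+O(1/N)$. Lemma 1(c), Taylor's formula and (14) give
$$\mathbb E\Delta\psi(X_{ik})=\gamma h(u_i-\hat u_k)+O(h\delta).$$
The four main terms cancel in $R^\psi$. Its accumulated drift is therefore $O(\delta\ln(1/\delta))$, which is at most $\delta^{1/5}/2$.

By (14) and the $L^2$ maximal inequality, the martingale part of $R^\psi$ exceeds $\delta^{1/5}/2$ in absolute value with probability
$$O\Big(\frac{\ln(1/\delta)}{N\delta^{2/5}}\Big)=O(N^{-1/2}).$$
A union bound over the cross-ratios completes Step 1.

*Step 2: convergence.* Fix one of the two profiles, and let $V_m$ be its value of $V$ after $m$ revisions. Let $J$ be the least $m$ such that, when its next revision begins, the profile is balanced or $\tau$ has occurred. For $m<J$, Lemma 3 gives
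$$V_m\ge q\delta^2/16,\qquad V_{m+1}\le(1-\lambda)V_m+\xi_m,\tag{15}$$
where the $\xi_m$ are martingale differences. Their conditional variances are $O(h/N)$, by (14) and because $V$ is Lipschitz on the simplex.

We bound $\mathbb P(J>m^*)$ in two ways. First,
$$\mathbb E[V_{m^*}\mathbf 1\{J>m^*\}]\le(1-\lambda)^{m^*}V_0\le\delta^6/q,$$
so the probability is $O(\delta^4)$. Second, $J>m^*$ implies
$$\sum_{m<m^*}(1-\lambda)^{m^*-1-m}\xi_m\mathbf 1\{m<J\}\ge\frac{q\delta^2}{16}-\frac{\delta^6}q\ge\frac{q\delta^2}{32}.$$
This sum has mean zero and variance $O(h/(N\lambda))=O(1/N)$, so the probability is $O(1/(N\delta^4))$. The smaller of the two bounds is $O(N^{-1/2})$.

With probability $1-O(N^{-1/2})$, we thus have $\tau>t^*$ and $J\le m^*$ for both profiles. Then $T\le2m^*+1$. Since $X$ is constant after $T$, we also have $\tau=\infty$ on this event.

**Part (b).** With probability $1-O(N^{-1/2})$, all initial entries are within $N^{-1/4}$ of $C^{-2}$. Condition on such a start and apply part (a) with $\kappa=1/(2C^2)$.

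The initial values of $R$ are $O(N^{-1/4})$. By (13), the distortion before $\tau$ is $1+O(\delta^{1/5})$. Since the $\mu_i$ are not all equal, both profiles have $1/A\le S_0\le A$. Lemma 5 applies to each with $\zeta=O(\delta^{1/5})$.

Let $m_1=\lceil\ln(1/\delta)/(\gamma h)\rceil$. Lemma 5 gives $\mathbb E\tilde S_{m_1}^2=O(\delta^2)$. By (15),
$$\mathbb P(J>m_1+m)\le Ae^{-\lambda m}\qquad(m\ge0).$$
For $0\le m\le m_1$, Lemma 5 also gives
$$\mathbb P(J\le m_1-m,\ \tau=\infty)\le A\big(\delta^{1/5}\ln(1/\delta)+e^{-\gamma hm}\big).$$
When $\tau=\infty$, $T$ differs by at most one from twice the larger of the two values of $J$. As $\lambda\ge h/A$ and $N^{-1/2}\le\delta^{1/6}$, the claim follows. ∎

### E. Proof of Theorem 4

**Part (a).** Keep $r$, $B$ and $\beta$ from Appendix D. We show by induction that all $|R|\le r$ and that all row and column sums are at least $\beta$.

While this holds and $N$ is large, payoffs lie in $[0,1]$. Each step of (4) is then the mean of a revision with $\delta=0$ and distortion at most $B$. Our estimates for $f_{ik}$ did not use integrality, so they apply.

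The flow estimates in the proof of Lemma 4, with $\Lambda=4$, show that $x_i$ does not decrease when $z_i\le1/(40B^2)$. They also show that $x_i$ never loses more than a fraction $4Bh\le1/2$ in one step. So $x_i$ stays at least $\min\{\kappa,q/(80B^2)\}\ge\beta$.

There is no variance term, and $\mathcal E=V$. For large $N$, (5) and (7) give, for the profile being updated,
$$\Delta V\le-\frac{hV}{6B}+32B^2h^2V\le-\frac{hV}{12B}.$$
Hence both profiles satisfy $S\le Ae^{-ht/A}$.

Finally, $u_i-1=O(S)$, so (4) gives
$$\Delta\ln X_{ik}=\gamma h(u_i-\hat u_k)+O(hS/N).$$
The main terms cancel in each $R$. The errors sum to $O(1/N)<1$ over all steps, which closes the induction.

**Part (b).** Let $X^\circ=\operatorname{diag}(1/4,3/4)$, where $u=(2,2/3)$. Over two steps of (4), each off-diagonal entry is multiplied by a factor that is continuous in $X$ near $X^\circ$. At $X^\circ$ this factor is
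$$(1+4h/3)(1-4h/3)\in(0,1).$$
Thus $X_{12}+X_{21}$ decreases geometrically while $X$ stays in a small neighborhood of $X^\circ$.

Each step preserves either the row sums or the column sums, so it moves $X$ by $O(X_{12}+X_{21})$. A strictly positive start close enough to $X^\circ$ therefore stays in that neighborhood and converges. The limiting profiles are close to $(1/4,3/4)$, whereas $x^*=(1/2,1/2)$. ∎
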